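# A Randomized Protocol for the Assignment Problem on Fixed Strongly Connected Networks: Almost Linear Memory and Almost Linear Rounds per Bit of Accuracy

Claude

*Autonomous unpublished manuscript*

***Abstract*— We give a randomized protocol with which $n$ agents, each knowing only its own benefits, solve the assignment problem over any fixed, synchronous, strongly connected digraph. The agents agree on an assignment within $n\epsilon$ of optimal, and on an exactly optimal one if the benefits are integers and $\epsilon=1$. With high probability they stop after $n^{1+o(1)}\log W$ rounds, where $W\ge2$ is the range of the benefits in units of $\epsilon$. Messages have $O(n)$ words, and each agent stores $n^{1+o(1)}$ words. A directed cycle requires $n-1$ rounds, so for polynomially bounded $W$ the worst-case number of rounds is optimal up to a factor $n^{o(1)}$. On a complete graph with one-word point-to-point messages, the same method takes $O(n^{0.158}\log W)$ rounds.**

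## I. INTRODUCTION

The assignment problem asks for a pairing of $n$ agents with $n$ objects that maximizes the total benefit. It underlies task allocation in robot teams and the dispatch of mobile sensors. In these applications each agent knows only its own benefits, talks only to its neighbors and has limited memory.

The Hungarian method [1] and the auction algorithm [2] solve the problem by adjusting object prices. Wongpiromsarn, You and Xie [3] combined the auction algorithm with max-consensus. In their protocol each agent stores and transmits $O(n)$ numbers. Their main theorem states that, on a strongly connected digraph, the agents reach an assignment within $n\epsilon$ of optimal in finite time. The convergence rate was left open.

The related auction of Zavlanos et al. [4] has a round bound that is at least quadratic in $n$ and linear in $W$, the benefit range divided by $\epsilon$. The distributed simplex method [5] is exact in finite time. The distributed Hungarian method of Chopra et al. [6] is exact in $O(n^3)$ rounds with states of size $O(n)$, and it tolerates changing graphs. Flooding all the benefits takes only $O(n)$ rounds, but an agent must then store all $n^2$ of them.

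General optimization methods do not close this gap. Up to logarithmic factors, cutting planes [7] use $n$ iterations and interior point methods [8], [9] use $\sqrt n$. Every iteration traverses the communication graph, so on a cycle even the latter cost about $n^{3/2}$ rounds. Algebraic methods [10], [11] are more parallel, but they encode weights as exponents, which multiplies the storage by at least $W$. Scaling [12] only lowers this factor to about $n$. For unweighted graphs, Le Gall [13] computed the size of a maximum matching in $O(n^{0.158})$ rounds of the congested clique and asked whether a perfect matching can be found as quickly.

In this paper, we show that almost linear memory and an almost linear number of rounds can be achieved together. On any fixed, synchronous, strongly connected digraph, our randomized protocol attains the guarantee of [3] in $n^{1+o(1)}\log W$ rounds with high probability. It uses $O(n)$-word messages and $n^{1+o(1)}$ words of memory per agent. For polynomial $W$, this is within $n^{o(1)}$ of the worst-case lower bound. In the congested clique the protocol takes $O(n^{0.158}\log W)$ rounds. The best published bound we know for the weighted problem there is about $\sqrt n$ rounds, obtained with broadcast messages only [9].

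The main device is a recursive compression of the residual graph. It replaces each cheap augmenting path by many disjoint paths with smaller budgets, until the costs can be dropped and a single matrix rank measures what remains. The compression builds on time-expanded graphs [14] and their condensed versions [15]. We also use cost scaling [16], the duality between length-constrained flows and cuts (see [17]), path determinants [18] and isolation [10]. Other borrowed tools are credited where they appear.

Section II states the problem and Section III collects basic subroutines. Section IV presents the protocol and Section V analyzes it. Section VI applies it to sensor dispatch.

## II. THE ASSIGNMENT PROBLEM

There are $n\ge4$ agents $a_1,\dots,a_n$ and objects $b_1,\dots,b_n$. Giving $b_j$ to $a_i$ has benefit $Q_{ij}\in\mathbb R$, and $L^*$ denotes the largest total benefit of a perfect matching. Agent $a_i$ knows $n$, $i$, a common $\epsilon>0$ and row $i$ of $Q$. It forms the integer costs
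$$c_{ij}=\Big\lfloor\big(\max_kQ_{ik}-Q_{ij}\big)/\epsilon\Big\rfloor .$$
Let $W=2+\max_{i,j}c_{ij}$. Each cost is rounded by less than one, so a perfect matching of minimum cost has benefit at least $L^*-n\epsilon$. If $Q$ is integral and $\epsilon=1$, its benefit is $L^*$.

The agents communicate in synchronous rounds over a fixed, unknown, strongly connected digraph $\mathcal G$. In each round an agent sends one message, the same to all its out-neighbors. It scans incoming messages one at a time, and only what it retains counts as memory. Agents have private randomness. A *word* has $O(\log(nW))$ bits.

Vectors $\pi,p$ are *feasible* if all slacks $s_{ij}=c_{ij}-\pi_i-p_j$ are nonnegative. The *gap* of a perfect matching $M$ is then
$$s(M)=c(M)-\sum_i\pi_i-\sum_jp_j\ \ge\ c(M)-\min_{M'}c(M').\tag{1}$$
Since costs are integers, a gap below $1$ proves that $M$ has minimum cost.

Logarithms are binary. We call a quantity *moderate* if it is at most $\exp(O(\sqrt{\log n\log\log n}))$. "With high probability" (w.h.p.) means with failure probability at most $n^{-b}$, for any constant $b$ fixed in advance.

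## III. PRELIMINARIES

### A. Computing with Tables

Let $\mathbb F$ be a prime field of size $\Theta(n^a)$, where $a$ is a sufficiently large constant. A *table* is a matrix of words with at most $\mu n$ rows and columns, for a moderate $\mu$. Its rows are dealt cyclically to the agents. Data known to all agents are *common*. A *step* is one of the following.

1. Each agent performs a polynomial-time local computation in $\mu n$ words of working space.
2. Each agent makes up to $\mu$ words common.
3. Each entry of a table is copied to at most $\mu$ positions of a new table, by a rule computable from common data.
4. Two tables are multiplied over $\mathbb F$.

Boolean products are a special case of the last step, because $|\mathbb F|>\mu n$.

*Lemma 1:* After $2n$ rounds of setup, any step can be executed on $\mathcal G$ in $\mu^{O(1)}n$ rounds, with $O(n)$-word messages and $\mu^{O(1)}n$ words of memory per agent.

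*Proof:* In $n$ rounds of min-consensus, every agent learns the distances from all agents to itself. Then $a_1$ floods its distance vector, so each $a_v$ learns its distance $\delta_v$ to $a_1$.

Suppose each $a_k$ has a packet of $O(n)$ words, numbered $k$. In round $n+k-\delta_v$, agent $a_v$ transmits packet $k$ if it owns it or received it in the previous round. The packet travels along a shortest path to $a_1$, which transmits it in round $n+k$. From there it is flooded in a second message slot, each agent forwarding it once, immediately after first receiving it. Every agent thus sees all $n$ packets by round $3n$, while holding $O(1)$ packets at a time.

Repeating this $O(\mu^2)$ times streams an entire table past every agent. For steps 2 and 3, agents retain the entries they need. For a product $AB$, the holder of row $i$ of $A$ accumulates $\sum_kA[i,k]B[k,\cdot]$ as $B$ passes. ■

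### B. Linear Algebra

We use two classical facts.

- A nonzero polynomial of degree $D$ vanishes at a uniformly random point over $\mathbb F$ with probability at most $D/|\mathbb F|$ [19]. All degrees and numbers of tests within a subroutine will be bounded by fixed polynomials in $n$, so w.h.p. no tested nonzero polynomial vanishes.
- In an acyclic digraph with arc labels, let $F[x,y]$ be the sum, over paths from $x$ to $y$, of the product of the labels. Then $\det F[X,Y]$ is a signed sum of the label products of the systems of vertex-disjoint paths joining $X$ to $Y$ [18].

The next lemma uses the standard Krylov technique; compare [20].

*Lemma 2:* For a square table $A$ over $\mathbb F$ of order $N$, polylogarithmically many steps compute w.h.p.:

(a) its rank, and its inverse if it has one;

(b) a uniformly random $z$ with $zA=0$;

(c) the projector onto $\operatorname{im}A^N$ along $\ker A^N$.

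*Proof:* Let $A$ be invertible. Draw a random matrix $R$ and random vectors $u,v$, and put $B=RA$. By repeated squaring, $O(\log N)$ products give the matrix $K$ with columns $B^jv$ and the matrix $K'$ with rows $u^TB^j$, for $0\le j<N$.

The matrix $\mathsf H=K'BK$ is Hankel. Its determinant is a nonzero polynomial in $R,u,v$: take $B$ diagonal with distinct nonzero entries and $u=v=\mathbf 1$. So $\mathsf H$ is invertible w.h.p. Make its $2N-1$ defining entries common. A nonsingular Hankel system can be solved in $N\log^{O(1)}N$ field operations [21], so each agent can compute its rows of $\mathsf H^{-1}$ locally. Then $A^{-1}=K\mathsf H^{-1}K'R$. Checking the result by multiplication also gives a test of invertibility.

For general $A$, binary search finds the largest $\rho$ such that $VAU$ is invertible for random $V\in\mathbb F^{\rho\times N}$ and $U\in\mathbb F^{N\times\rho}$. W.h.p. $\rho$ is the rank, and then $AU(VAU)^{-1}VA=A$.

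The map $z_0\mapsto z_0(I-AU(VAU)^{-1}V)$ is a linear projection onto the left kernel. Applying it to a uniform $z_0$ gives (b).

For (c), let $C=A^N$, so that $C$ and $C^2$ have equal rank. Choose $U,V$ as above for $C^2$. The matrix $CU(VC^2U)^{-1}VC$ is idempotent and has the same image and kernel as $C$. ■

### C. Potentials

The next lemma combines rounded distance products, as in [22], with the smoothing idea of [23].

*Lemma 3:* Consider a digraph with at most $2n$ nodes and positive integer arc lengths. Let $\Lambda$ be a power of two with $4\le\Lambda\le64n$, and suppose every path from a set $S$ to a set $T$ has length at least $\Lambda$. Polylogarithmically many steps compute integers $\varphi(x)\in[0,\Lambda]$ such that $\varphi=0$ on $S$, $\varphi\ge\Lambda/4$ on $T$, and $\varphi(y)-\varphi(x)$ is at most the length of every arc $(x,y)$.

*Proof:* Cap the lengths at $\Lambda$ and add all missing arcs with length $\Lambda$. Let $k=\log\Lambda$. We first compute a table $D$ with
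$$\operatorname{dist}\le D\le(1+\tfrac1{4k})\operatorname{dist}.$$
To do so, perform $\lceil\log2n\rceil$ min-plus squarings, rounding entries up to $O(\log\log n)$ leading bits before each one. Only polylogarithmically many distinct values occur, and one Boolean product per pair of values performs a squaring.

Let $\varphi_0$ be $0$ on $S$ and $\Lambda$ elsewhere. With $\alpha_j=1+j/k$, put
$$\varphi_j(y)=\min_x\{\varphi_{j-1}(x)+\alpha_jD(x,y)\},\qquad 1\le j\le k.$$
By induction, $\operatorname{dist}(S,\cdot)\le\varphi_j\le\varphi_0$. We claim that
$$\varphi_j(y)-\varphi_j(x)\le\alpha_j\operatorname{dist}(x,y)+2^{-j}\Lambda .\tag{2}$$
This is clear for $j=0$. Assume it for $j-1$, and write $\delta=2^{1-j}\Lambda$. The function
$$g(y)=\min_x\{\varphi_{j-1}(x)+\alpha_j\operatorname{dist}(x,y)\}$$
satisfies $g(y)-g(x)\le\alpha_j\operatorname{dist}(x,y)$. A minimizer $x$ for $g(y)$ obeys
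$$\alpha_j\operatorname{dist}(x,y)\le\varphi_{j-1}(y)-\varphi_{j-1}(x)\le\alpha_{j-1}\operatorname{dist}(x,y)+\delta,$$
so $\operatorname{dist}(x,y)\le k\delta$. Hence $g\le\varphi_j\le g+\delta/2$, which proves (2).

For $j=k$ and $x\ne y$, the right side of (2) is at most $3\operatorname{dist}(x,y)$. So $\varphi=\lfloor\varphi_k/4\rfloor$ has the required properties. ■

## IV. COMPRESSION-BASED PROTOCOL

### A. Port Graphs

A *port graph* $H$ is a digraph with a set $P$ of *ports* whose removal leaves an acyclic graph. The ports include a set $S$ of *sources*, which no arc enters, and an equally large disjoint set $T$ of *sinks*, which no arc leaves. Each port $v$ has a cost $w(v)\ge0$. Sinks and non-ports cost nothing. The graph also has a *budget* $\lambda$, which is a power of two.

A source–sink path is *short* if its cost is at most $\lambda$. A *routing of value $f$* is a vertex-disjoint union of $f$ source–sink paths and any number of cycles. Its *trace* is the set of ports on it.

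Let $\hat s_{ij}\ge0$ be integers, and let $M$ be a matching with $d\ge1$ free agents. Let $\lambda_0$ be the power of two with
$$128n\le d\lambda_0<256n,\tag{3}$$
and let $g_{ij}$ be the least power of two that is at least $\max(1,\hat s_{ij})$. The *residual graph* $H_0$ is defined as follows.

- Its vertices are the $a_i$, the $b_j$, and the pairs $(b_j,g)$ for powers of two $1\le g\le\lambda_0$. All of them are ports.
- Its arcs are $a_i\to(b_j,g_{ij})$ when $g_{ij}\le\lambda_0$, all arcs $(b_j,g)\to b_j$, and $b_j\to a_i$ for $(i,j)\in M$.
- The sources are the free agents and the sinks are the free objects.
- The vertex $(b_j,g)$ costs $g$, and every other non-sink costs $1$. The budget is $\lambda_0$.

### B. Compression

Put
$$h=2^{4+\lceil\sqrt{\log n\log\log n}\,\rceil},\qquad m=\lceil\log 256n\rceil,\qquad q=4mh.$$
Let $H$ be a port graph with budget $\lambda<256n$ in which every port other than a sink costs at least $1$. A *scale* is a power of two $\kappa$ with $\min(h,\lambda)\le\kappa\le\lambda$. A *layer* is a pair $(\kappa,t)$, where $\kappa$ is a scale and the *time* $t$ is an integer with $0\le t<3h$. Let $\tau_\kappa(v)=1+\lfloor hw(v)/\kappa\rfloor$ for ports and $\tau_\kappa(v)=0$ for non-ports.

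The *compression* $H'$ has budget $\lambda'=16\lambda/h$ and the following parts.

1. For each vertex $v$ and layer $(\kappa,t)$ there is a non-port *copy* $(v,\kappa,t)$. Each arc $(u,v)$ gives *copied arcs* $(u,\kappa,t)\to(v,\kappa,t+\tau_\kappa(u))$ whenever both ends exist.
2. For each source $v$ and $0\le o<h$ there is a source $\langle v,o\rangle$ of cost $3\lambda/h$, with an arc to $(v,\lambda,o)$.
3. For each sink $v$ and $0\le o<h$ there is a sink $\langle v,o\rangle$, with arcs from all copies of $v$.
4. If $\lambda>h$, then for each remaining port $v$ and each scale $\kappa$ there is a port $[v,\kappa]$ of cost $3\kappa/h$, called a *relay*. It has an arc to $(v,\kappa,0)$ and arcs from all copies $(v,\kappa',t)$ with $t\ge1$.

The arcs in parts 2–4 are called *new*. The copies induce an acyclic graph, since time increases whenever a copied arc leaves a copy of a port. Each vertex of $H'$ lies *over* the vertex $v$ in its name, and at most $q$ vertices lie over any one vertex.

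Compress repeatedly to obtain $H_0,H_1,\dots,H_r$, where $r$ is the first index with $\lambda_{r-1}\le h$. The last graph has no relays and is acyclic. We have
$$r\le\bar r:=1+\Big\lceil\frac{\log256n}{\log(h/16)}\Big\rceil=O\big(\sqrt{\log n/\log\log n}\big),$$
so $h$ and $m^{O(\bar r)}$ are moderate.

The graph $H_i$ has $d_i=h^id$ sources, and $d_i\lambda_i=16^id\lambda_0$. Since $\lambda_{r-1}>16$, (3) gives $d_r\le16^rhn$. Also $|P_{i+1}|\le m|P_i|+2d_{i+1}$ and $q^r\le(4m)^rd_r$. Therefore *every $|P_i|$, as well as $q^r$, is at most a moderate multiple of $n$.* The ports and their costs are common. The arcs of $H_r$ are never listed.

### C. Transfer Matrices

Label the arcs of $H_0$ and all new arcs with distinct variables. Give every copy of a port two further variables, for *entry* and *exit*. A copied arc inherits its label. This label is multiplied by the exit variable of the tail if the tail is a copy of a port, and by the entry variable of the head if the head is a copy of a port.

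A *hop* is a path of at least one arc, possibly closed, from a port to a port with no port in its interior. The *transfer matrix* $A_i$ of $H_i$ has as entry $[u,v]$ the sum of the label products of the hops from $u$ to $v$.

Let $J_i$ be the set of copies in $H_i$ of the ports of $H_{i-1}$. Let $A_i^+$ be the transfer matrix of $H_i$ when $J_i$ is added to its ports. The entry of $A_i^+$ from $(u,\kappa,t)$ to $(v,\kappa,t+\tau_\kappa(u))$ is $A_{i-1}[u,v]$ times an exit and an entry variable. Its other nonzero entries are the labels of the new arcs. Since $A_i^+[J_i,J_i]$ is nilpotent,
$$E_i:=A_i^+[P_i,J_i]\,(I-A_i^+[J_i,J_i])^{-1},\qquad A_i=E_i\,A_i^+[J_i,P_i].\tag{4}$$
By Lemma 2, all these matrices can be evaluated at random values of the variables in a moderate number of steps. Every subroutine below draws fresh values.

### D. The Protocol

Let $\beta=1+\lceil256\cdot32^{\bar r}(1+\ln n)\rceil$, which is moderate. The agents keep common feasible vectors $\pi,p$, initially zero, and a common perfect matching $M^*$, initially the identity. While the gap $G=s(M^*)$ is at least $1$, they run the following *phase*.

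1. Let $\theta$ be the largest power of two with $\theta\le G/(2\beta n)$. Set $\hat s=\lfloor s/\theta\rfloor$ and $M=\emptyset$.
2. While $M$ is not perfect, form $H_0,\dots,H_r$ and compute the rank $\rho$ of the source–sink block of $A_r$.
   - If $\rho\ge d_r/8$, enlarge $M$ by Lemma 8.
   - Otherwise, compute $\hat\pi,\hat p$ by Lemmas 9 and 10. Propose $(\pi+\theta\hat\pi,\,p+\theta\hat p)$ and leave the phase.
3. Propose $M$ as the new $M^*$.

A proposal is accepted only if the resulting $\pi,p$ are feasible, the resulting $M^*$ is a perfect matching, and the new gap is at most $(1-\frac1{4\beta})G$. These conditions are checked in $O(1)$ steps. A phase that exceeds the resource bounds proved below, which depend only on $n$, is abandoned. When $G<1$, the agents output $M^*$.

## V. ANALYSIS

We first relate paths in a port graph to paths in its compression. We then show how to turn a large rank into a larger matching and a small rank into better dual vectors.

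*Lemma 4:* Over every short path of $H$ lie $h$ vertex-disjoint short paths of $H'$.

*Proof:* Let the path have ports $v_0,\dots,v_k$, and fix $o\in\{0,\dots,h-1\}$. If $\lambda>h$, break the path into segments at those $v_j$ with $0<j<k$ and $j\equiv o\pmod h$. If $\lambda\le h$, then $k\le h$ and we use a single segment. Each segment has at most $h$ hops. Define its cost as the cost of its ports other than the last.

Run the first segment in scale $\lambda$, starting at time $o$. Run each later segment from time $0$, in the least scale $\kappa$ that is at least its cost. In either case time advances by at most $h+h=2h$, so all the required copies exist. Join consecutive segments through relays, starting at $\langle v_0,o\rangle$ and ending at $\langle v_k,o\rangle$.

A segment that is neither first nor last has exactly $h$ hops, hence cost at least $h$. Its scale is therefore at most twice its cost. If there are several segments, the scale of the last is at most $h$ plus twice its cost. So the scales add up to at most $4\lambda$, and the lifted path costs at most $12\lambda/h\le\lambda'$.

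Different offsets $o$ use different sources, sinks and relays. Consider two distinct segments, from the same or different offsets, that have the same scale and share a vertex of $H$. If both are first segments, they start at different times. Otherwise they start at different ports, and the later one starts at time $0$ at a port that the earlier one reaches at a positive time. In both cases their times differ by a nonzero constant along their common part. So they use different copies. ■

*Lemma 5:* Let $R'$ be a routing of $H'$ with value $f'\ge1$ and cost at most $B'$. Let $U$ be the set of ports of $H$ that have a copy on $R'$. Then $w(U)\le hB'$. Moreover, $U$ contains the trace of a routing of $H$ with value $f=\max(1,\lfloor f'/q\rfloor)$ and cost at most $hB'f/f'$.

*Proof:* Split $R'$ into hops. A hop that starts at a port of cost $3\kappa/h$ stays in scale $\kappa$. The ports $v$ whose copies it leaves by copied arcs satisfy $\sum\tau_\kappa(v)<3h$, and hence $\sum w(v)<3\kappa$. Over all of $R'$, such ports therefore cost at most $hB'$, counted with multiplicity.

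Consider a copy on $R'$ of a port $v$ that is not a sink. Either it is left by a copied arc, or it is followed by $[v,\kappa]$ and $(v,\kappa,0)$. The last vertex must be left by a copied arc. Thus $w(U)\le hB'$.

The $f'$ paths of $R'$ project to source–sink walks of total cost at most $hB'$. Shorten these to paths. Every vertex of $H$ lies on at most $\min(q,f')$ of them. Giving each path weight $f/f'$ yields a flow of value $f$ that respects unit vertex capacities, uses only ports in $U$, and costs at most $hB'f/f'$. Integrality of minimum-cost flows completes the proof. ■

The copies share variables, so we must rule out cancellation in the determinants.

*Lemma 6:* A minor $\det A_i[X,Y]$ is a nonzero polynomial if and only if $X$ can be joined bijectively to $Y$ by hops with disjoint interiors. The same holds for $A_i^+$. If $F$ is the path-sum matrix of $H_r$ and $X$ is a set of sources, then $\det F[X,Y]$ is nonzero if and only if vertex-disjoint paths join $X$ to $Y$.

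*Proof:* A *degree rule* assigns to each vertex a set of permitted (in-degree, out-degree) pairs from $\{0,1\}^2$. In each of the three cases, the systems in question are exactly the arc sets that obey a suitable degree rule. By [18], each minor is a signed sum of their label products. For transfer matrices, apply [18] after splitting each port into a tail and a head.

Order monomials lexicographically, with variables from later compressions more significant. It suffices to prove the following claim: if some arc set of $H_i$ obeys a given degree rule, then exactly one obeying set has the largest label product.

In $H_0$ all label products are distinct. Assume the claim for $H$ and consider $H'$. The newest variables in a label product reveal which new arcs are used. For each copy of a port, they also reveal whether a copied arc enters it and whether one leaves it. The largest product therefore fixes this information.

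Group the copied arcs by the layer of their head. All arcs at a copy of a non-port belong to one group. At a copy of a port, the entering copied arcs belong to one group, and so do the leaving ones. Hence the remaining choices in different groups are independent, and each is governed by a degree rule on $H$. The monomial order respects multiplication, so the product is largest exactly when every group's factor is largest. By induction, this determines the arc set. ■

The next lemma finds a cheap routing, provided the *total* cost of the allowed ports is not much larger than the cost of that routing.

*Lemma 7:* Let $H$ be some $H_i$ with its transfer matrix $A_i$ or $A_i^+$, or a graph on $O(n)$ vertices that are all ports and whose arcs have distinct labels. Suppose a common set $U$ of ports contains the trace of a routing of value $f\ge1$ and cost at most $B$. Suppose also that $w(U)\le\mu B$ for a moderate $\mu$. Then a moderate number of steps find w.h.p. the trace $X\subseteq U$ of a routing of value $f$ and cost at most $2B$. The case $w=0$, $B=0$ is allowed.

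*Proof:* *Encoding.* Restrict the transfer matrix $A$ to $U$ and add a set $Z$ of $f$ further indices. Put independent random entries from $Z$ to the sources and from the sinks to $Z$, and zeros in the other new positions. Call the evaluated matrix $\bar A$, and let $\mathcal F$ be the family of sets $X\subseteq U$ whose principal submatrix on $X\cup Z$ is nonsingular.

After permuting rows and columns, this submatrix is block diagonal with blocks
$$\bar A[Z,X\cap S],\qquad\bar A[X\cap T,Z],\qquad A[X\setminus T,X\setminus S].$$
By Lemma 6, every member of $\mathcal F$ is the trace of a routing of value $f$, and w.h.p. the promised trace is a member.

*Isolation.* Let $N=|U|$. We perform $\nu=O(\log n)$ iterations, in which elements of $U$ are forced or deleted and $\mathcal F$ is restricted accordingly. Put $\eta=B/(3N\nu)$ and $\bar k_e=\lfloor w(e)/\eta\rfloor$, with $\bar k=0$ if $B=0$.

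In each iteration, give each undecided element $e$ the weight $k_e=\bar k_e+\xi_e$, where the $\xi_e$ are independent and uniform in $\{1,2\}$. Force $e$ if it belongs to all minimum-weight members of $\mathcal F$, and delete it if it belongs to none.

Given the other weights, at most one value of $\xi_e$ leaves $e$ undecided, as in [10]. So w.h.p. everything is decided after $\nu$ iterations, leaving one set $X$. All minimum-weight members survive an iteration, so the least $\bar k$-weight in $\mathcal F$ grows by at most $2N$ each time. For $B>0$ this gives $w(X)\le B+\eta(2N\nu+N)\le2B$.

*The membership test.* Remove the deleted indices and regard $Z$ as forced. Replace each undecided $e$ by a chain of indices $e_1,\dots,e_{k_e}$. Give the column of $e$ to $e_1$ and its row to $e_{k_e}$, and put ones in positions $(e_j,e_{j+1})$. The resulting matrix $\tilde A$ has order $O(\mu N\nu)$, so it is a table.

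A principal submatrix containing only part of a chain has a zero row or column. Principal minors on whole chains agree with those of $\bar A$ up to sign. Weight has thus become cardinality.

Let $D$ be diagonal, with a variable $x_e$ at each chain index $e$ and zero at forced indices. Then
$$\det(tD+\tilde A)=\sum_X\det\tilde A[X,X]\prod_{e\notin X}tx_e,$$
where $X$ ranges over the sets containing all forced indices. The leading coefficient in $t$ is a nonzero polynomial $\Delta(x)$. Its monomials correspond to the complements of the minimum-weight members.

Hence $\chi_e=x_e(\partial\Delta/\partial x_e)/\Delta$ is identically $0$ exactly when $e$ lies in all these members, and identically $1$ exactly when it lies in none. At a random $x$, w.h.p. these two tests give the right answers, $\Delta(x)\ne0$, and $D+\tilde A$ is invertible.

Put $C=(D+\tilde A)^{-1}D$. By Cramer's rule, $\chi_e$ is the value at $t=\infty$ of the $(e,e)$ entry of
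$$t(tD+\tilde A)^{-1}D=t\,(I+(t-1)C)^{-1}C .\tag{5}$$
Let $\Pi$ be the projector of Lemma 2(c) for $C$. On the image of $\Pi$, the matrix $C$ is invertible, and (5) is the identity plus $O(1/t)$. On the kernel of $\Pi$, it is nilpotent, and (5) is a polynomial in $t$ with no constant term. So the constant term of (5), expanded at infinity, is $\Pi$. Thus $\chi_e=\Pi[e,e]$, and Lemma 2 performs all the tests at once. ■

We can now treat the two branches of the protocol.

*Lemma 8:* If $H_r$ has a routing of value $\rho\ge d_r/8$, then a moderate number of steps find w.h.p. a matching $M'$ with
$$|M'|=|M|+f,\qquad f\ge\frac d{8(8m)^r},\qquad\hat s(M')\le\hat s(M)+32^r\lambda_0f .$$

*Proof:* Put $f_r=\rho$, $f_i=\max(1,\lfloor f_{i+1}/q\rfloor)$ and $B_i=32^{r-i}\lambda_if_i$. Since $f_i\ge f_{i+1}/(2q)$, the number $f=f_0$ satisfies the stated bound.

For $i=r,\dots,0$ we find a set $X_i\subseteq P_i$ that contains the trace of a routing of value $f_i$, such that every such routing costs at most $B_i$. Take $X_r=P_r$, which works because each source–sink path of $H_r$ costs $3\lambda_r/16$.

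Given $X_{i+1}$, apply Lemma 7 with zero costs to $A_{i+1}^+$ and the set $X_{i+1}\cup J_{i+1}$. This reveals which copies of ports lie on some routing $R'$ of value $f_{i+1}$, whose cost is at most $B_{i+1}$. Lemma 5 then gives a set $U\subseteq P_i$ containing the trace of a routing of value $f_i$ and cost at most
$$hB_{i+1}f_i/f_{i+1}=B_i/2.$$
It also gives $w(U)\le hB_{i+1}\le qB_i$. A second application of Lemma 7, now with the costs of $H_i$, yields a trace $X_i$ of cost at most $B_i$.

The set $X_0$ is the vertex set of a routing of $H_0$. So the arcs of $H_0$ contain a perfect matching between the agents in $X_0$ and the vertices $y=(b_j,g)$ in $X_0$. We find one by fixing the bits of the agents' indices in turn.

For the current bit, treat these agents as sources and these $y$ as sinks. Introduce vertices $y^0,y^1$ with arcs to $y$, and redirect each remaining arc $a_i\to y$ to $y^0$ or $y^1$ according to that bit of $i$. Lemma 7 with zero costs selects a bit for every $y$, consistent with some perfect matching. Delete the arcs that disagree. After all bits are processed, exactly a perfect matching remains.

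A matched agent lies in $X_0$ if and only if its object does. Replace the pairs of $M$ inside $X_0$ by the pairs just found. This adds $f$ to $|M|$, and the new pairs have total $\hat s$ at most $w(X_0)\le B_0$. ■

The following lemma reads a cut from a random kernel vector; a similar idea is used for matchings in [24].

*Lemma 9:* Suppose the largest value of a routing in $H_r$ is $\rho<d_r/8$. Then a moderate number of steps find w.h.p. numbers $\ell(v)\ge0$ on the vertices of $H_0$, with total at most $d/8$ and with sum at least $1$ along every short path.

*Proof:* *The cut.* Let $S,T$ be the sources and sinks of $H_r$. Evaluate the path-sum matrix $F$ at random values, and note that $F[S,T]=A_r[S,T]$. Draw a uniform $z$ with $zF[S,T]=0$, and put $y(v)=zF[S,v]$. Call $v$ *live* if $y(v)\ne0$. No sink is live. Let $Z$ consist of the non-live vertices that are sources or have a live in-neighbor. Every source–sink path meets $Z$.

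By Lemma 6, w.h.p. $F[S,T]$ has rank $\rho$. Likewise, w.h.p. appending the column of a non-sink $v$ raises the rank exactly when $\rho+1$ disjoint paths lead from $S$ into $T\cup\{v\}$. If the rank does not rise, then $y(v)=0$. If it rises, then $y(v)$ is uniform in $\mathbb F$. So w.h.p. this path condition characterizes the live vertices.

Split every vertex $v$ into an arc $v^-\to v^+$ of capacity one. Give infinite capacity to all other arcs, including those from a super-source and to a super-sink. Fix a maximum flow, and let $\mathcal R$ be the set reachable from the super-source in its residual graph. The path condition says that $v$ is live if and only if $v^+\in\mathcal R$. Every $v\in Z$ therefore has $v^-\in\mathcal R$ and $v^+\notin\mathcal R$. Exactly $\rho$ vertices have this property, so $|Z|\le\rho$.

Let $\ell(v)$ be $h^{-r}$ times the number of vertices of $Z$ that lie, through all $r$ compressions, over $v$. The total is at most $\rho/h^r<d/8$. Applying Lemma 4 repeatedly, $h^r$ disjoint source–sink paths of $H_r$ lie over any short path of $H_0$. Each meets $Z$, so $\ell$ sums to at least $1$ along that path.

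*Computing it.* A vertex of $H_r$ is an iterated copy of a port $u\in P_i$ for exactly one $i$. It is specified by $u$ and an *address* $(\sigma_{i+1},\dots,\sigma_r)$, a sequence of layers. There are at most $q^r$ addresses. The values $y$ of these vertices therefore form a table $Y_i$, with rows indexed by addresses and columns by $P_i$. The one-row table $Y_r$ equals $z$ on $S$ and zero on $T$.

Fix an address $\alpha$, and consider the copies at $\alpha$ of the non-ports of $H_i$. Arcs enter this set only from copies of ports $u\in P_i$. If $i<r$ and $\sigma_{i+1}=(\kappa,t)$, the relevant copy of $u$ has the *shifted address*, in which $t$ is replaced by $t-\tau_\kappa(u)$.

Let $\hat Y_i[\alpha,u]$ be the value of that copy times its exit variable, or zero if the shifted address does not exist. Let $\hat Y_r=Y_r$. By (4), row $\alpha$ of $\hat Y_iE_i$ lists the values at address $\alpha$ of the vertices of $J_i$. These are the entries of $Y_{i-1}$, rearranged. Thus $r$ products give all the tables.

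Finally, every arc of $H_r$ is an iterated copy of an arc of $H_0$ or of a new arc of some $H_i$. These arcs join vertices of $P_i\cup J_i$, where $J_0=\emptyset$. If the head has address $\alpha$, then so does the tail, except that a tail in $P_i$ has the shifted address. One Boolean product for each $i$, between the table of live tails and the adjacency matrix of these arcs, finds all vertices with a live in-neighbor. This determines $Z$, and column sums give $\ell$. ■

*Lemma 10:* From such $\ell$, polylogarithmically many steps compute integers $\hat\pi_i,\hat p_j$ of magnitude $n^{O(1)}$ with
$$\hat\pi_i+\hat p_j\le\hat s_{ij}\ \text{ for all }i,j,\qquad\sum_i\hat\pi_i+\sum_j\hat p_j\ge n .$$

*Proof:* Put $\Lambda=\lambda_0/4$ and
$$e_i=\lceil\Lambda\ell(a_i)\rceil,\qquad e'_j=\Big\lceil\Lambda\Big(\ell(b_j)+\sum_g\ell(b_j,g)\Big)\Big\rceil .$$
These numbers sum to at most $d\lambda_0/32+2n$. Identify each matched agent with its object. For $(i,j)\notin M$, draw an arc from $a_i$ to $b_j$ of length $\hat s_{ij}+1+e_i+e'_j$.

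Consider a simple path from a free agent to a free object. If $\sum(\hat s_{ij}+1)\ge\Lambda$ along it, its length is at least $\Lambda$. Otherwise the corresponding path of $H_0$ exists and costs at most
$$\sum(g_{ij}+2)\le3\sum(\hat s_{ij}+1)<\lambda_0.$$
It is then short, so the terms $e_i,e'_j$ contribute at least $\Lambda$.

Lemma 3 now gives $\varphi$, which vanishes on free agents and is at least $\lambda_0/16$ on free objects. Set
$$\hat\pi_i=-\varphi(a_i)-e_i-1,\qquad\hat p_j=\varphi(b_j)-e'_j .$$
The constraint for $(i,j)\notin M$ is the arc inequality of Lemma 3. For $(i,j)\in M$, it follows from $\varphi(a_i)=\varphi(b_j)$. In the total, the potentials of matched pairs cancel. By (3), what remains is at least $d\lambda_0/16-d\lambda_0/32-3n\ge n$. ■

Combining these lemmas gives the main result.

*Theorem 1:* Let $\mathcal G$ be a fixed, synchronous, strongly connected digraph. The protocol stops w.h.p. within
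$$n\cdot\exp\!\big(O(\sqrt{\log n\log\log n})\big)\cdot\log W$$
rounds. Messages have $O(n)$ words, and each agent stores $n\exp(O(\sqrt{\log n\log\log n}))$ words. Whenever the protocol stops, all agents output the same one-to-one assignment, whose benefit is at least $L^*-n\epsilon$. If $Q$ is integral and $\epsilon=1$, this assignment is optimal.

*Proof:* Accepted proposals preserve feasibility, so the output is always correct by (1).

Consider a phase in which no subroutine fails. By Lemma 6, each computed rank is the largest value of a routing in $H_r$. Each use of Lemma 8 matches at least a fraction $1/(8(8m)^{\bar r})$ of the free agents. The phase therefore has a moderate number of steps, and w.h.p. no subroutine fails.

Suppose $M$ becomes perfect. The ratios $f/d$ of the successive augmentations sum to at most $1+\frac12+\dots+\frac1n\le1+\ln n$. Lemma 8 and (3) give $\hat s(M)\le(\beta-1)n$. Hence
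$$s(M)\le\theta(\hat s(M)+n)\le\theta\beta n\le G/2 .$$
Otherwise the phase proposes new dual vectors. They are feasible because $\theta\hat s\le s$, and by Lemma 10 they reduce the gap by at least $\theta n>G/(4\beta)$. In both cases the proposal is accepted.

Initially $G<nW$, so $K=\lceil4\beta\ln(nW)\rceil$ accepted phases suffice. Whatever the past, a phase is rejected with probability at most $n^{-b}$. By Markov's inequality, $2K$ phases suffice except with probability $2n^{-b}$.

The dual entries are multiples of a power of two that is at least $1/(4\beta n)$. Each accepted phase changes them by at most $n^{O(1)}G$, and $G$ decreases geometrically. So they fit in a word. A phase holds a moderate number of tables, which are discarded at its end. Lemma 1 now gives the bounds on rounds, messages and memory. ■

Only Lemma 1 depends on the communication graph, so the protocol transfers to other models. In the congested clique, each agent may send a separate one-word message to every other agent in each round. For polynomial $W$ these are the usual $O(\log n)$-bit messages. Let $\omega<2.373$ be the exponent of matrix multiplication.

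*Theorem 2:* In the congested clique, for every fixed $\delta>0$, the protocol produces the output of Theorem 1 w.h.p. in $O(n^{1-2/\omega+\delta}\log W)$ rounds. In particular, $O(n^{0.158}\log W)$ rounds suffice.

*Proof:* A step of type 2 takes a moderate number of rounds. So does a step of type 3, because any pattern known in advance, in which each node sends and receives at most $n$ messages, can be routed in two rounds [25].

A step of type 4 splits into a moderate number of products of $n\times n$ matrices with $O(\log n)$-bit integer entries. By [26, Theorem 1], each takes $O(n^{1-2/\omega+\delta/2})$ rounds. The proof of Theorem 1 bounds the number of steps by a moderate multiple of $\log W$. ■

*Remark 1:* For polynomial $W$, the worst-case round bound of Theorem 1 is optimal up to a factor $n^{o(1)}$, even with unlimited memory and messages. Take a directed cycle in which the distance from $a_1$ to $a_2$ is $n-1$. Let $Q_{ii}=(n+1)\epsilon$ for $i\ge3$, let $Q_{1j}=(n+1)\epsilon$ for one $j\in\{1,2\}$, and let all other benefits be zero. Any assignment within $n\epsilon$ of optimal gives $b_{3-j}$ to $a_2$. After fewer than $n-1$ rounds, the state of $a_2$ is independent of $j$. It therefore errs with probability at least $1/2$ on one of the two inputs.

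*Remark 2:* Delays with a known bound can be absorbed by stretching each round. If the graph changes but is strongly connected in every round, the packets in Lemma 1 can be flooded one after another. This gives $n^{2+o(1)}\log W$ rounds with the same messages and memory.

## VI. EXAMPLE

In the dispatch problem of [3], $n$ mobile sensors must replace $n$ failed static sensors while traveling the least total distance. The benefit $Q_{ij}$ is minus the distance from mobile sensor $i$ to failed sensor $j$, which sensor $i$ is assumed to know.

Suppose all distances are at most $R$, and an excess of $\delta$ in the total distance is acceptable. Taking $\epsilon=\delta/n$ gives $W\le2+nR/\delta$. On a fixed, synchronous, strongly connected communication graph, Theorem 1 yields such a dispatch w.h.p. in $n^{1+o(1)}\log(2+R/\delta)$ rounds. Each sensor stores $n^{1+o(1)}$ words. The known auction bound [4] grows linearly in $R/\delta$.

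## VII. CONCLUSIONS AND FUTURE WORK

We showed that, on any fixed synchronous strongly connected digraph, a randomized protocol solves the assignment problem in $n^{1+o(1)}\log W$ rounds with linear-size messages and almost linear memory. For polynomial $W$, this determines the worst-case number of rounds up to a factor $n^{o(1)}$.

The result is asymptotic, and its overhead is too large for small teams. The protocols of [3] and [6] remain simpler, are deterministic and store only $O(n)$ numbers. It is open whether the factor $n^{o(1)}$ and the randomization can be removed, and whether an almost linear number of rounds is possible with this memory when the graph changes.
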